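\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\iR}{\mathsf{R}}
\newcommand{\iT}{\mathsf{T}}
\newcommand{\iC}{\mathsf{C}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textbf{Constrained multilevel reverse Stackelberg games: universality and hardness of optimal affine strategies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

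\begin{document}
\maketitle

\noindent\textbf{Abstract:} We study optimal affine strategies, in the sense of Worku, Tsegaw and Kassa, for static multilevel reverse Stackelberg games. The decision spaces are polytopes, the costs are strictly convex quadratics, and the desired equilibrium is an interior point. With two levels, the optimal strategies of the leader form a polytope and can be found by linear programming. We prove that with three or more levels the sets of optimal strategies of the leader are, up to affine isomorphism, exactly the compact semialgebraic sets. Deciding whether an optimal strategy exists is complete for the existential theory of the reals, and a game with rational data can have a single optimal leader strategy whose coefficients have any prescribed algebraic degree. This holds even when the leader's decision space is a square and every cost is a squared distance. If the decision spaces are symmetric about the desired equilibrium, the same results hold from four levels on, whereas the trilevel problem is NP-complete and has rational solutions whenever it is solvable and its data are rational.

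\medskip
\noindent\textbf{Keywords:} Multilevel game, Reverse Stackelberg strategy, Constrained decision space, Semialgebraic set, Existential theory of the reals

\section{Introduction}

Many decisions are taken along a chain of authority, as when a regulator sets rules for a supplier who then sets a tariff for a customer. In a reverse Stackelberg game, each player above the bottom of the chain announces a function of the decisions of the players below. The functions are chosen so that the followers, acting in their own interest, arrive at the point that the leader prefers. They are also called incentive strategies \cite{HLM,ZB}. Affine strategies are of special interest because they are simple to announce and, without constraints, can be read off from the gradients of the costs.

For two levels, Zheng and Ba\c{s}ar \cite{ZB} proved the existence of optimal affine strategies by a geometric argument. Groot, De Schutter and Hellendoorn \cite{GDH16} parametrized these strategies and used the parameters to select the ones that respect constraints. Games with more levels were studied by Ba\c{s}ar \cite{Basar} and, in the static case, by Worku, Tsegaw and Kassa \cite{WTK}. For unconstrained trilevel games, the latter authors prove existence under convexity and two gradient conditions \cite[Theorem 3.13]{WTK}, and they describe an affine family of strategies for the leader \cite[Theorem 4.3]{WTK}. Under linear constraints they propose to keep the members of this family that map into the leader's decision space \cite[Section 5]{WTK}. Such a member solves the constrained game only if the middle level player still has a feasible optimal strategy. Their article does not determine which members have this property, and one may hope to complete the existence theorem and the parametrization so that they cover it.

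This article determines how complicated such a completion must be. We consider games with polytopes as decision spaces, strictly convex quadratic costs and an interior desired equilibrium. For any fixed number $n\ge3$ of levels, we show that \emph{every} compact semialgebraic set is affinely isomorphic to the set of optimal affine strategies of the leader in such a game. No other sets occur. It follows that the existence problem is complete for the existential theory of the reals, and that rational data can force algebraic coefficients of any degree. In our games the leader has two decision variables, confined to a square, and each player minimizes the squared distance to an ideal point.

Our second contribution is to locate where this behavior begins. The problem is a linear program for two levels, and also for three levels if the leader has a single variable to which the middle level cost is sensitive. If the decision spaces are symmetric about the desired equilibrium, we give an exact criterion for three levels. The optimal strategies then form a finite union of polytopes, and existence is NP-complete, even for cubes. Arbitrary semialgebraic sets return as soon as we add a fourth level, or allow the desired equilibrium an arbitrarily small displacement from the center of symmetry.

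The earlier lower bounds known to us concern the search for the best outcome. The general reverse Stackelberg game is NP-hard because it contains bilevel programming \cite{GDH12}, and multilevel linear programs climb the polynomial hierarchy \cite{Jeroslow,SC}. These bounds do not apply here, since the outcome is prescribed and each optimality condition is convex. Universality theorems go back to Mn\"ev \cite{Mnev}. The closest ones in game theory concern Nash equilibria: Datta \cite{Datta} realized real algebraic varieties up to stable isomorphism with three players, and Levy \cite{Levy} and Vigeral and Viossat \cite{VV} obtained all nonempty compact semialgebraic sets as projections of equilibrium sets, using additional players. Nested polytopes are universal up to rational equivalence \cite{Shitov,DHM}. From this literature we take the general plan of making a configuration rigid and storing monomials in its remaining parameters. Our theorem concerns a different solution concept, uses a fixed number of players, and gives an affine isomorphism.

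Section 2 formulates the game and proves the general upper bounds. Section 3 contains the construction and the main theorem, and Section 4 draws the consequences for existence and computation. Decision spaces centered at the desired equilibrium are treated in Section 5. Section 6 closes with open problems.

\section{Preliminaries and Problem Formulation}

Fix a number $n\ge2$ of levels. Player $i$ chooses $u^i\in\Omega_i\subset\R^{m_i}$ and has the cost $J_i(u)$, where $u=(u^1,\dots,u^n)\in\Omega=\Omega_1\times\dots\times\Omega_n$. Player 1 is the leader. All games in this article satisfy the following assumption.

\begin{assumption}\label{A}
Each $\Omega_i$ is a polytope, that is, a bounded set given by finitely many linear inequalities. Each $J_i$ is a strictly convex quadratic function. The minimizer $u^d=(u^{1d},\dots,u^{nd})$ of $J_1$, called the desired equilibrium, lies in the interior of $\Omega$.
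\end{assumption}

For $i<n$, the set $\Gamma^i$ of \emph{admissible strategies} consists of the affine maps
\[
\gamma^i:\Omega_{i+1}\times\dots\times\Omega_n\to\Omega_i
\quad\text{with}\quad \gamma^i(u^{(i+1)d},\dots,u^{nd})=u^{id}.
\]
Once $\gamma^1,\dots,\gamma^{i-1}$ are announced, the decisions $u^i,\dots,u^n$ determine $u^{i-1},\dots,u^1$ by successive substitution. We write $E_i(u^i,\dots,u^n)\in\Omega$ for the resulting vector of all decisions. A tuple $(\gamma^1,\dots,\gamma^{n-1})$ of admissible strategies is \emph{optimal} if
\begin{equation}\label{eq:opt}
\argmin_{\Omega_i\times\dots\times\Omega_n} J_i\circ E_i=\{(u^{id},\dots,u^{nd})\}
\qquad\text{for } i=2,\dots,n.
\end{equation}
For $n=3$ this is the definition in \cite[Eqs.\ (2)--(5)]{WTK}, with the feasibility requirement of \cite[Section 5]{WTK}. For larger $n$ it is the iteration described in \cite[Remark 4]{WTK}.

We distinguish two sets of strategies of the leader:
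\begin{align*}
\Cand&=\{\gamma^1\in\Gamma^1:\ \text{Eq.\ (\ref{eq:opt}) holds for } i=2\},\\
\Opt&=\{\gamma^1\in\Gamma^1:\ \gamma^1 \text{ is the first member of an optimal tuple}\}.
\end{align*}
The members of $\Cand$ are the \emph{candidates}. They are what remains of the unconstrained family after the leader's constraints are imposed. The members of $\Opt\subseteq\Cand$ are the \emph{optimal strategies of the leader}.

The \emph{existence problem} asks whether $\Opt\neq\emptyset$ in a game given by rational data. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether such a set, given with integer coefficients, is nonempty. It is known that $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$; see \cite{SCM}.

The costs of the followers matter only through the affine functions
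\[
\ell_i(u)=\tfrac12\langle\nabla J_i(u^d),u-u^d\rangle,\qquad i=2,\dots,n.
\]
The next lemma is the supporting hyperplane condition of \cite{ZB,GDH16,WTK} in our notation.

\begin{lemma}\label{L:first}
For admissible strategies, Eq.\ (\ref{eq:opt}) holds at level $i$ if and only if $\ell_i\circ E_i$ is identically zero.
\end{lemma}

\begin{proof}
The map $E_i$ is affine and injective, so $J_i\circ E_i$ is strictly convex. The interior point $(u^{id},\dots,u^{nd})$ is therefore its unique minimizer exactly when the gradient vanishes there. This gradient is twice the gradient of the affine function $\ell_i\circ E_i$, whose value at that point is zero.
\end{proof}

Any affine functions $\ell_2,\dots,\ell_n$ that vanish at $u^d$ arise from the \emph{distance costs}
\begin{equation}\label{eq:cost}
J_1(u)=\|u-u^d\|^2,\qquad
J_i(u)=\|u-u^d+\nabla\ell_i\|^2=\|u-u^d\|^2+2\ell_i(u)+\|\nabla\ell_i\|^2 .
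\end{equation}
We shall therefore specify a game by its decision spaces, the point $u^d$ and the functions $\ell_i$.

The upper bounds below rest on linear programming duality, used as for affine decision rules in robust optimization \cite{BGGN}.

\begin{proposition}\label{P:upper}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item The set $\Cand$ is a polytope, possibly empty, and $\Opt$ is a compact semialgebraic set. The existence problem belongs to $\ER$.
\item For $n=2$, the existence problem is solvable in polynomial time.
\item For $n=3$, one can test in polynomial time whether a given rational $\gamma^1$ belongs to $\Opt$. If $m_1=1$ and $\nabla_{u^1}J_2(u^d)\ne0$, then there is at most one candidate and the existence problem is solvable in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
Translate $u^d$ to the origin, so that strategies are matrices. By the affine Farkas lemma \cite[Corollary 7.1h]{Schrijver}, an inequality $a^\top w\le t$ holds on a nonempty polyhedron $\{w:Aw\le c\}$ if and only if $a=A^\top\lambda$ and $c^\top\lambda\le t$ for some $\lambda\ge0$. Apply this to each inequality of $\Omega_i$ composed with $\gamma^i$. It shows that $\Gamma^i$ is the projection of a polyhedron with a description of polynomial size. The set $\Gamma^i$ is bounded, since its members map a fixed ball into a fixed bounded set. Hence it is a polytope.

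The identity $\ell_i\circ E_i=0$ is a system of polynomial equations of degree at most $i-1$ in the matrix entries, of polynomial size for fixed $n$. So the optimal tuples form a compact semialgebraic set, and its nonemptiness is a question in $\ER$. Its projection $\Opt$ is compact, and is semialgebraic by the Tarski--Seidenberg theorem.

The equations for $i=2$ are linear. This proves the claim on $\Cand$ and statement 2. For $n=3$ and fixed $\gamma^1$, the equations for $i=3$ are linear in $\gamma^2$, so the test is a linear program. Finally, if $m_1=1$ and $\nabla_{u^1}J_2(u^d)\neq0$, the identity $\ell_2\circ E_2=0$ determines $\gamma^1$.
\end{proof}

\section{Characterization of the Sets of Optimal Affine Strategies}

In this section we prove the converse of the description of $\Opt$ in Proposition \ref{P:upper}. We first express a given set by a linear system $M(x)y=b$ whose matrix depends on a parameter $x$. We then build a game in which the leader can choose only $x$, the second player can choose only $y$, and the optimality condition of the third player is $M(x)y=b$.

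For vectors and matrices alike, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the sum and the maximum of the absolute values of the entries, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For $k\geq1$ we put $B_k=\{x\in\R^k:\|x\|_1\le1\}$.

\subsection{From semialgebraic sets to linear systems}

By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, a closed semialgebraic set is a finite union of sets of the form $\{f_1\ge0,\dots,f_s\ge0\}$ with polynomials $f_j$. By distributivity, it can be written as
\begin{equation}\label{eq:S}
S=\bigcap_{a=1}^{A}\ \bigcup_{f\in F_a}\{x\in\R^k: f(x)\ge0\},
\end{equation}
where $A\ge1$ and each $F_a$ is a nonempty finite set of polynomials.

\begin{lemma}\label{L:system}
Let $S\subseteq B_k$ be given by Eq.\ (\ref{eq:S}). There are $h\times r$ matrices $M_0,\dots,M_k$ and a vector $b\in\R^h$, with $h\ge2$ and $M_1,\dots,M_k$ linearly independent, such that
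\begin{equation}\label{eq:system}
S=\{x\in B_k:\ M(x)y=b \text{ for some } y\in[-1,1]^r\},\qquad M(x)=M_0+\sum_{j=1}^kx_jM_j .
\end{equation}
If the polynomials are rational, so are these data. If their degrees are also bounded by a constant, the data can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\Delta\ge1$ bound the degrees, and let $\mu$ range over the monomials of degree at most $\Delta$. Scale each $f=\sum_\mu f_\mu\mu$ by a positive number so that $\sum_\mu|f_\mu|\le1$. The vector $y$ has the coordinates $y_{a,f,\mu}$, $y'_{a,f}$ and $y''_a$, where $f\in F_a$. For $\mu\ne1$, let $x_j$ be the first variable that divides $\mu$, and impose
\begin{equation}\label{eq:mono}
y_{a,f,\mu}-x_j\,y_{a,f,\mu/x_j}=0 .
\end{equation}
Impose also
\begin{equation}\label{eq:clause}
y_{a,f,1}+y'_{a,f}=1,\qquad \sum_{f\in F_a}y_{a,f,1}=1,\qquad
\sum_{f\in F_a}\sum_\mu f_\mu\, y_{a,f,\mu}+y''_a=1 .
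\end{equation}
Each $x_j$ occurs in some equation, and no equation contains two of them. Hence $M_1,\dots,M_k$ are linearly independent.

Write $\lambda_{a,f}=y_{a,f,1}$. Eqs.\ (\ref{eq:mono}) say that $y_{a,f,\mu}=\lambda_{a,f}\,\mu(x)$. If $y\in[-1,1]^r$, then Eqs.\ (\ref{eq:clause}) give
\[
\lambda_{a,f}\ge0,\qquad \sum_{f\in F_a}\lambda_{a,f}=1,\qquad \sum_{f\in F_a}\lambda_{a,f}f(x)\ge0 .
\]
Thus each $F_a$ contains an $f$ with $f(x)\ge0$, and $x\in S$.

Conversely, let $x\in S$. For each $a$, put $\lambda_{a,f}=1$ for one $f\in F_a$ with $f(x)\ge0$, and $\lambda_{a,f}=0$ for the others. The equations determine the remaining coordinates of $y$. These lie in $[-1,1]$ because $|\mu(x)|\le1$ and $0\le f(x)\le1$ for the chosen $f$. The last two claims are clear from the construction.
\end{proof}

\subsection{Decision spaces of the followers}

Fix any matrices $M_0,\dots,M_k$ of size $h\times r$ and any $b\in\R^h$, with $h\ge2$ and $M_1,\dots,M_k$ linearly independent. Fix also $n\ge3$ and a rational number $\eta\in(0,1/4]$. We start from a square with its corners cut off. For $\xi\in\R^2$, define
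\[
\pi_\iR(\xi)=\xi_1,\qquad \pi_\iT(\xi)=\xi_2,\qquad \pi_\iC(\xi)=\frac{\xi_1+\xi_2}{2-\eta},\qquad
\pi_l(\xi)=\alpha_l\xi_1-\beta_l\xi_2\quad(0\le l\le h),
\]
where $(\alpha_l,\beta_l)=(2t,\,t^2-1)/(t^2+1)$ with $t=l+2$. These pairs are distinct rational unit vectors with positive coordinates. The letters $\iR,\iT,\iC$ stand for the right, top and corner edges of the polygon
\[
P=\{\xi\in\R^2:|\pi_i(\xi)|\le1\text{ for all } i\in I\},\qquad I=\{\iR,\iT,\iC,0,1,\dots,h\}.
\]
Note that $|\pi_\iC|<1$ on the closed unit disc, and that $|\pi_l|<1$ on $[0,1]^2\cup[-1,0]^2$ for $0\le l\le h$.

For each $i\in I$ there is a point $\omega_i$ with
\begin{equation}\label{eq:edge}
\pi_i(\omega_i)=1\qquad\text{and}\qquad|\pi_j(\omega_i)|<1\quad\text{for all } j\ne i .
\end{equation}
Indeed, the forms $\pi_i$ with $i\ne\iC$ are inner products with pairwise nonparallel unit vectors, and we take these vectors as the $\omega_i$. For the corner we take $\omega_\iC=(1-\eta/2,1-\eta/2)$. In particular, the sets $P\cap\{\pi_i=1\}$ and $P\cap\{\pi_i=-1\}$ are two parallel edges of positive length, and their affine hull is the plane.

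We need three more points of $P$. With $\kappa=(1-2\eta)/(1+\eta)$, let
\[
e=(1,1-\eta),\qquad e'=(-\kappa,-1),\qquad
\delta=\begin{cases}(0,-2\eta)&\text{if } n=3,\\ (0,0)&\text{if } n\ge4.\end{cases}
\]
The point $\delta$ lies in the open unit disc, hence in the interior of $P$. The following properties are checked by substitution.
\begin{itemize}
\item[(P1)] The point $e$ lies in $P$ and is the only solution of $\pi_\iR=\pi_\iC=1$.
\item[(P2)] We have $\pi_\iT(e')=-1$, and $|\pi_i(e')|<1$ for $i\ne\iT$, because $0<\kappa<1-\eta$.
\item[(P3)] The line through $\delta$ and $e$ contains a point $o=(o_1,1)$ with $o_1>1$. Here $o_1=(1+2\eta)/(1+\eta)$ if $n=3$, and $o_1=1/(1-\eta)$ if $n\ge4$.
\item[(P4)] If $n=3$, this line also contains $e'=\delta-\kappa(e-\delta)$.
\end{itemize}

Next we attach a seminorm to each pair of opposite edges. For a family $N=(N_i)_{i\in I}$ of seminorms on a finite dimensional space, put
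\[
P[N]=\{(\xi,v):\ |\pi_i(\xi)|+N_i(v)\le1\text{ for all } i\in I\}.
\]
This set contains $P\times\{0\}$, and its projection to the plane is $P$. By Eq.\ (\ref{eq:edge}), for every $i\in I$, every $v$ and every sufficiently small $\rho>0$,
\begin{equation}\label{eq:test}
\bigl((1-\rho N_i(v))\,\omega_i,\ \pm\rho v\bigr)\in P[N].
\end{equation}

Let $K=1+\|b\|_1+\sum_{j=0}^k\|M_j\|_1$. We use one family $N$ on vectors $w\in\R^h$ and one family $N'$ on matrices $V\in\R^{h\times r}$ with rows $V_1,\dots,V_h$:
\begin{center}
\begin{tabular}{lll}
\toprule
$i$ & $N_i(w)$ & $N'_i(V)$\\
\midrule
$\iT$ & $0$ & $0$\\
$\iR$ & $K\|w\|_\infty$ & $\max_{1\le j\le k}|\langle M_j,V\rangle|$\\
$\iC$ & $K\|w\|_\infty$ & $K\|V\|_\infty$\\
$0$ & $|w_1+\dots+w_h|$ & $\|V_1+\dots+V_h\|_\infty$\\
$l=1,\dots,h$ & $|w_l|$ & $\|V_l\|_\infty$\\
\bottomrule
\end{tabular}
\end{center}
Define $Y=P[N']$ and $Z=P[N]$. Both sets are bounded, since $N_\iC$ and $N'_\iC$ are norms. They are polytopes that are symmetric about the origin and contain $(\delta,0)$ in their interiors. Each is described by $O(hr+k)$ linear inequalities.

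The next lemma is the main step. It shows that conditions at three points force an affine map from $Z$ to $Y$ into a form with only $r$ free parameters.

\begin{lemma}\label{L:rigid}
For each $y\in[-1,1]^r$, the map $\varphi_y(\zeta,w)=(\zeta,wy^\top)$ sends $Z$ into $Y$. Conversely, let $\varphi:Z\to Y$ be affine, and suppose that $\varphi(\delta,0)=(\delta,0)$, that $\varphi(e,0)=(e,0)$, and that the second planar coordinate of $\varphi(e',0)$ is $-1$. Then $\varphi=\varphi_y$ for some $y\in[-1,1]^r$.
\end{lemma}

\begin{proof}
If $\|y\|_\infty\le1$, the table gives $N'_i(wy^\top)\le N_i(w)$ for all $i$. This proves the first statement. For the converse, write
\[
\varphi(\zeta,w)=\bigl(D(\zeta)+Gw,\ H(\zeta)+Lw\bigr)
\]
with $D,H$ affine and $G,L$ linear.

\emph{Step 1: the second planar coordinate is preserved.} The affine function $1+\pi_\iT(D(\zeta)+Gw)$ is nonnegative on $Z$ and vanishes at $(e',0)$. By (P2) and $N_\iT=0$, the set $Z$ coincides near $(e',0)$ with the half-space $1+\zeta_2\ge0$. The function therefore vanishes on the boundary of this half-space, and is a multiple of $1+\zeta_2$. Its value at $(\delta,0)$ shows that the factor is $1$. Hence $\pi_\iT(D(\zeta))=\zeta_2$, and $Gw=(g(w),0)$ for a linear form $g$.

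\emph{Step 2: $D$ is the identity.} We have $D(P)\subseteq P$, so $D$ maps the top edge $P\cap\{\zeta_2=1\}$ into itself by Step 1. Since $D$ fixes $\delta$ and $e$, it fixes the point $o$ of (P3). On the line $\zeta_2=1$ it thus multiplies $o_1-\zeta_1$ by a constant $\lambda$. On the top edge, $o_1-\zeta_1$ ranges over an interval $[t_1,t_2]$ with $t_1\ge o_1-1>0$. The inequalities $\lambda t_1\ge t_1$ and $\lambda t_2\le t_2$ give $\lambda=1$. So $D$ fixes every point of this line and the point $\delta$ outside it. Hence $D$ is the identity.

\emph{Step 3: $H=0$.} Let $\zeta\in P$ with $|\pi_\iC(\zeta)|=1$. Since $(\zeta,H(\zeta))\in Y$, we get $K\|H(\zeta)\|_\infty\le0$. The affine hull of these points $\zeta$ is the plane, so $H=0$.

\emph{Step 4: the form of $G$ and $L$.} Apply $\varphi$ to the two points (\ref{eq:test}) with $i=l\in\{0,\dots,h\}$ and $v=w$. The $l$th constraint of $Y$ gives
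\[
1-\rho N_l(w)\pm\rho\,\alpha_l\,g(w)+\rho N'_l(Lw)\le1,
\]
and therefore
\begin{equation}\label{eq:contract}
\alpha_l|g(w)|+N'_l(Lw)\le N_l(w)\qquad\text{for all } w\in\R^h .
\end{equation}
For $l=1,2$, this shows that $g$ vanishes on both hyperplanes $w_1=0$ and $w_2=0$. Hence $g=0$. For $1\le l\le h$, the $l$th row of $Lw$ vanishes when $w_l=0$. It thus equals $w_l\,(y^{l})^\top$ for a vector $y^{l}\in\R^r$, and $\|y^{l}\|_\infty\le1$ by Eq.\ (\ref{eq:contract}). Finally, take $l=0$ and let $w$ be the difference of the $i$th and $j$th unit vectors. Then Eq.\ (\ref{eq:contract}) reads $\|y^{i}-y^{j}\|_\infty\le0$. So all the $y^{l}$ equal one vector $y$, and $Lw=wy^\top$.
\end{proof}

The end of Step 4 is the classical argument that a linear map fixing a projective frame is a scalar.

\subsection{The game}

The decision spaces are
\[
\Omega_1=[-1,1]^2,\qquad \Omega_2=Y,\qquad \Omega_i=[-1,1]\quad(3\le i\le n-1),\qquad \Omega_n=Z .
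\]
We write $u^2=(\xi,V)$ and $u^n=(\zeta,w)$. The desired equilibrium has $u^{2d}=(\delta,0)$ and $u^{nd}=(\delta,0)$, and all its other components are zero. With $\sigma=\pi_\iR+\pi_\iC$, we take the distance costs (\ref{eq:cost}) that belong to
\begin{equation}\label{eq:game}
\begin{aligned}
\ell_2(u)&=u^1_1+u^1_2-2\xi_1,\\
\ell_3(u)&=\tfrac12(u^1_1-u^1_2)+\sigma(\xi)+\langle M_0,V\rangle-\sigma(\zeta)-b^\top w,\\
\ell_i(u)&=\xi_2+u^{i-1}-2\zeta_2\qquad(4\le i\le n).
\end{aligned}
\end{equation}
These functions vanish at $u^d$, and Assumption \ref{A} holds. For $x\in\R^k$, define
\begin{equation}\label{eq:gx}
\gamma^1_x(u^2,\dots,u^n)=\Bigl(\xi_1+\sum_{j=1}^kx_j\langle M_j,V\rangle,\ \ \xi_1-\sum_{j=1}^kx_j\langle M_j,V\rangle\Bigr).
\end{equation}
The map $x\mapsto\gamma^1_x$ is affine. It is injective because $M_1,\dots,M_k$ are linearly independent.

\begin{proposition}\label{P:cand}
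In the game (\ref{eq:game}), $\Cand=\{\gamma^1_x:x\in B_k\}$.
\end{proposition}

\begin{proof}
By Lemma \ref{L:first}, a candidate has the form $(\xi_1+\chi,\xi_1-\chi)$, where $\chi$ is an affine function of $u^2,\dots,u^n$. Such a map takes its values in the square if and only if
\begin{equation}\label{eq:square}
|\xi_1|+|\chi|\le1\qquad\text{on }\Omega_2\times\dots\times\Omega_n .
\end{equation}
So $\chi$ vanishes whenever $\xi\in P$, $|\xi_1|=1$ and $V=0$, for all $u^3\in\Omega_3,\dots,u^n\in\Omega_n$. The affine hull of these points is the whole subspace $V=0$. Hence $\chi=\langle X,V\rangle$ for a matrix $X$.

At the points (\ref{eq:test}) of $Y$ with $i=\iR$, Eq.\ (\ref{eq:square}) gives $|\langle X,V\rangle|\le\max_{j}|\langle M_j,V\rangle|$ for all $V$. By the separation theorem, $X\in\conv\{\pm M_1,\dots,\pm M_k\}$. The candidate is thus $\gamma^1_x$ for some $x\in B_k$.

Conversely, if $x\in B_k$, then $|\sum_jx_j\langle M_j,V\rangle|\le N'_\iR(V)$, which implies Eq.\ (\ref{eq:square}). Also $\gamma^1_x$ takes the value $u^{1d}=0$ at the desired decisions, since $\delta_1=0$. Hence $\gamma^1_x\in\Cand$.
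\end{proof}

\begin{proposition}\label{P:opt}
Let $x\in B_k$. In the game (\ref{eq:game}), $\gamma^1_x\in\Opt$ if and only if $M(x)y=b$ for some $y\in[-1,1]^r$.
\end{proposition}

\begin{proof}
After the substitution $u^1=\gamma^1_x$, the function $\ell_3$ becomes $p_x(u^2)-q(u^n)$, where
\begin{equation}\label{eq:pq}
p_x(\xi,V)=\sigma(\xi)+\langle M(x),V\rangle,\qquad q(\zeta,w)=\sigma(\zeta)+b^\top w .
\end{equation}
For every $y$ we have
\begin{equation}\label{eq:residual}
p_x(\varphi_y(\zeta,w))-q(\zeta,w)=w^\top\bigl(M(x)y-b\bigr).
\end{equation}

Suppose that $M(x)y=b$ with $y\in[-1,1]^r$. Let $\gamma^2=\varphi_y(u^n)$, and let $\gamma^i=\zeta_2$ for $3\le i\le n-1$. These strategies are admissible, by Lemma \ref{L:rigid} and because $\delta=0$ when $n\ge4$. Eq.\ (\ref{eq:residual}) gives $\ell_3\circ E_3=0$. For $i\ge4$ we get $\ell_i\circ E_i=\zeta_2+\zeta_2-2\zeta_2=0$. By Lemma \ref{L:first} and Proposition \ref{P:cand}, the tuple is optimal.

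Conversely, let $(\gamma^1_x,\gamma^2,\dots,\gamma^{n-1})$ be optimal, and let $\varphi:Z\to Y$ be the $u^2$-component of $E_n$. This map is affine and sends $(\delta,0)$ to $(\delta,0)$. The image of $E_n$ lies in the image of $E_3$, so Lemma \ref{L:first} gives $p_x\circ\varphi=q$. We verify the other two hypotheses of Lemma \ref{L:rigid}.

Since $\|M(x)\|_1\le K-1$, every $(\xi,V)\in Y$ satisfies
\[
p_x(\xi,V)\le 1+\bigl(1-K\|V\|_\infty\bigr)+(K-1)\|V\|_\infty=2-\|V\|_\infty .
\]
So $p_x(\xi,V)=2$ forces $V=0$ and $\pi_\iR(\xi)=\pi_\iC(\xi)=1$, that is, $\xi=e$ by (P1). As $p_x(\varphi(e,0))=q(e,0)=2$, it follows that $\varphi(e,0)=(e,0)$.

If $n=3$, then (P4) now gives $\varphi(e',0)=(e',0)$. If $n\ge4$, the equation $\ell_n(E_n(e',0))=0$ reads $\xi_2+u^{n-1}=-2$. Both terms are at least $-1$, so $\xi_2=-1$. In either case the second planar coordinate of $\varphi(e',0)$ is $-1$.

Lemma \ref{L:rigid} yields $\varphi=\varphi_y$ with $y\in[-1,1]^r$, and Eq.\ (\ref{eq:residual}) gives $M(x)y=b$.
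\end{proof}

We can now state the main result.

\begin{theorem}\label{T:main}
Let $n\ge3$ and $\varepsilon>0$, and let $S\subseteq B_k$ be a compact semialgebraic set. There are an $n$-level game satisfying Assumption \ref{A} and an injective affine map $x\mapsto\gamma^1_x$ such that
\[
\Cand=\{\gamma^1_x:x\in B_k\}\qquad\text{and}\qquad\Opt=\{\gamma^1_x:x\in S\}.
\]
The game has the following properties.
\begin{itemize}
\item[(a)] The costs are distance costs, and $\Omega_1=[-1,1]^2$.
\item[(b)] Every $\Omega_i$ is symmetric about the origin. If $n=3$, then $u^d\in\varepsilon\Omega$. If $n\ge4$, then $u^d=0$.
\end{itemize}
If $S$ is given by Eq.\ (\ref{eq:S}) with rational polynomials, the data of the game are rational.

Consequently, for each $n\ge3$, the sets $\Opt$ of $n$-level games satisfying Assumption \ref{A} are, up to affine isomorphism, exactly the compact semialgebraic sets.
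\end{theorem}

\begin{proof}
Take the system of Lemma \ref{L:system} and a rational $\eta$ with $0<\eta\le\min\{1/4,\varepsilon/2\}$, and form the game (\ref{eq:game}). Propositions \ref{P:cand} and \ref{P:opt} describe $\Cand$ and $\Opt$. For $n=3$ we have $\delta=2\eta\,(0,-1)$ with $(0,-1)\in P$, so $u^d\in2\eta\,\Omega\subseteq\varepsilon\Omega$. The other properties hold by construction. The last statement follows from Proposition \ref{P:upper}, since any compact subset of $\R^k$ can be scaled into $B_k$.
\end{proof}

\begin{remark}
Let $n=3$, and let $\bar J_3$ denote $J_3$ after a candidate $\gamma^1_x$ has been substituted. Then $\nabla_{u^1}J_2(u^d)=(2,2)\neq0$ and $\nabla_{u^2}\bar J_3(u^{2d},u^{3d})=2\nabla p_x\ne0$. The convexity and gradient conditions of \cite[Theorem 3.13]{WTK} thus hold for every candidate. Imposing the leader's constraints leaves the parameter set $B_k$, whatever $S$ is. The shape of $S$ comes entirely from the requirement that the middle level player have an admissible reply.
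\end{remark}

\section{Consequences for Existence and Computation}

\subsection{Hardness and algebraic degree}

We use the following result \cite[Definition 5 and Theorem 7]{AAM}.

\begin{lemma}[Abrahamsen, Adamaszek and Miltzow]\label{L:etr}
It is $\ER$-complete to decide whether a system of equations of the forms $t_i=1$, $t_i+t_j=t_l$ and $t_it_j=1$ has a solution $t\in[1/2,2]^k$.
\end{lemma}

\begin{theorem}\label{T:hard}
For every fixed $n\ge3$, the existence problem under Assumption \ref{A} is $\ER$-complete. For every fixed $\varepsilon>0$, it remains so for games with properties (a) and (b) of Theorem \ref{T:main}.
\end{theorem}

\begin{proof}
Membership is part of Proposition \ref{P:upper}. Given a system as in Lemma \ref{L:etr}, let $S$ be the set of all $x$ such that $t=2kx$ lies in $[1/2,2]^k$ and solves the system. Then $S\subseteq B_k$. Writing each equation as two inequalities puts $S$ in the form (\ref{eq:S}) with rational polynomials of degree at most two. For fixed $\eta$, the system of Lemma \ref{L:system} and the game (\ref{eq:game}) are computed in polynomial time. By Theorem \ref{T:main}, $\Opt\ne\emptyset$ if and only if $S\ne\emptyset$.
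\end{proof}

Thus, unless $\mathrm{NP}=\ER$, the existence theorem of \cite{WTK} has no necessary and sufficient counterpart under linear constraints that can be checked in polynomial time, even with the help of a certificate. Testing rational candidates one by one, as Proposition \ref{P:upper} permits, can fail without any such hypothesis.

\begin{corollary}\label{C:alg}
For every real algebraic number $\tau\in[-1,1]$, there is a trilevel game with rational data, satisfying Assumption \ref{A}, in which the leader has exactly one optimal affine strategy and $\tau$ is one of its coefficients.
\end{corollary}

\begin{proof}
The set $S=\{\tau\}$ is defined by the minimal polynomial of $\tau$ and a rational isolating interval. Apply Theorem \ref{T:main} with $k=1$. By Eq.\ (\ref{eq:mono}), some entry of $M_1$ is $-1$, so $\tau$ occurs as a coefficient in Eq.\ (\ref{eq:gx}).
\end{proof}

In particular, the optimal strategy need not be expressible by radicals in the data. Irrational coefficients already appear in small games.

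\begin{example}
Take $n=3$, $k=1$, $\eta=1/4$ and
\[
M(x)=\begin{pmatrix}1&0\\-x&1\\0&1+x\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\1\end{pmatrix}.
\]
The game (\ref{eq:game}) has rational data and dimensions $(m_1,m_2,m_3)=(2,8,5)$. Its candidates are
\[
\gamma^1_x=\bigl(\xi_1+x(V_{32}-V_{21}),\ \xi_1-x(V_{32}-V_{21})\bigr),\qquad -1\le x\le1 .
\]
The system $M(x)y=b$ says that $y=(1,x)$ and $x^2+x=1$. By Proposition \ref{P:opt}, the only optimal candidate has $x=(\sqrt5-1)/2$.
\end{example}

\begin{remark}\label{R:kink}
These lower bounds are about affine strategies. In the trilevel game (\ref{eq:game}), one kink in the middle level strategy removes the obstruction. Let $q$ be as in Eq.\ (\ref{eq:pq}), so that $q\le2$ on $Z$ by the choice of $K$, and let $q_0=\sigma(\delta)<2$. Put
\[
\gamma^2(u^3)=\bigl(\delta+t(e-\delta),\,0\bigr),\qquad t=\max\Bigl\{0,\frac{q(u^3)-q_0}{2-q_0}\Bigr\}\in[0,1].
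\]
For any candidate $\gamma^1_x$, this gives $\ell_3=\max\{q_0,q\}-q\ge0$. By Eq.\ (\ref{eq:cost}), the unique best response of the bottom player is then $u^{3d}$.
\end{remark}

\subsection{Perturbed games}

The construction relies on constraints that are exactly tight. Nevertheless, approximate copies of $S$ occur on open sets of games. Here we regard a game as the vector of coefficients of its costs and inequalities, and we identify a strategy with its linear part.

\begin{proposition}\label{P:stable}
Let $\mathcal G$ be the trilevel game of Theorem \ref{T:main} for a nonempty set $S$, and let $\theta>0$. There is a nonempty open set of games, all satisfying Assumption \ref{A}, whose sets $\Opt$ are within Hausdorff distance $\theta$ of $\Opt(\mathcal G)$.
\end{proposition}

\begin{proof}
In $\mathcal G$ the decision spaces are bounded, the Hessians are positive definite, and all inequalities are strict at $u^d$. These properties persist near $\mathcal G$, where $u^d$, the $\ell_i$ and the $\Omega_i$ depend continuously on the data. Admissible strategies are then uniformly bounded, and a limit of optimal pairs is an optimal pair by Lemma \ref{L:first}. Hence $\mathcal G$ has an open neighborhood $U$ on which $\Opt$ lies in the $\theta$-neighborhood of $\Opt(\mathcal G)$.

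Form $\mathcal G'$ by dilating $\Omega_2$ about $u^{2d}$ by the factor $1+\rho$, and $\Omega_1$ about $u^{1d}$ by the factor $(1+\rho)^2$. Take $\rho>0$ so small that $\mathcal G'\in U$. In $\mathcal G'$, the optimal pairs of $\mathcal G$ map into the interiors of the decision spaces, with a uniform margin.

Now take such a pair $(Q_1,Q_2)$ and a game close to $\mathcal G'$. In that game, the identity $\ell_2\circ E_2=0$ has the form $a^\top Q_1=c^\top$ with $a$ close to $(1,1)$. We restore it by adding $a(c^\top-a^\top Q_1)/\|a\|^2$ to $Q_1$. The identity $\ell_3\circ E_3=0$ then has the same form in $Q_2$, with $a$ close to $\nabla p_x$, and $\|\nabla p_x\|\geq\|\nabla\sigma\|>0$. We restore it in the same way. Both corrections tend to zero as the game tends to $\mathcal G'$, uniformly over the compact set of optimal pairs of $\mathcal G$. On a small open neighborhood of $\mathcal G'$ in $U$, the corrected pairs are therefore admissible, optimal, and within $\theta$ of the original ones.
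\end{proof}

\section{Centered Decision Spaces}

Call $\Omega_i$ \emph{centered} if it is symmetric about $u^{id}$. In Theorem \ref{T:main}, all decision spaces are centered when $n\ge4$. For $n=3$, the spaces of both followers are slightly off center. We now show that neither displacement can be avoided.

Let $n=3$ and translate $u^d$ to the origin. For a candidate $\gamma^1$, write
\[
\ell_3\bigl(\gamma^1(u^2,u^3),u^2,u^3\bigr)=p^\top u^2-q^\top u^3 .
\]
The vectors $p$ and $q$ depend affinely on $\gamma^1$. The following theorem shows that strategies of rank one, the type used without constraints in \cite{ZB} and \cite[Section 4.1]{WTK}, suffice for the middle level player.

\begin{theorem}\label{T:centered}
Let $n=3$, let Assumption \ref{A} hold with $u^d=0$, and suppose that at least one of $\Omega_2,\Omega_3$ is centered. A candidate is optimal if and only if
\begin{equation}\label{eq:criterion}
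\max_{u^3\in\Omega_3}|q^\top u^3|\ \le\ \max_{u^2\in\Omega_2\cap(-\Omega_2)}p^\top u^2 .
\end{equation}
In particular, $\Opt$ is a finite union of polytopes. If the data are rational and $\Opt\ne\emptyset$, there is a rational optimal pair of polynomial size.
\end{theorem}

\begin{proof}
Put $W=\Omega_2\cap(-\Omega_2)$. By Lemma \ref{L:first}, the candidate is optimal if and only if some linear map $\gamma^2:\Omega_3\to\Omega_2$ satisfies $p^\top\gamma^2(u^3)=q^\top u^3$ for all $u^3$. The image of such a map lies in $W$: either $W=\Omega_2$, or $\Omega_3$ and hence the image is symmetric. This gives Eq.\ (\ref{eq:criterion}).

Conversely, assume Eq.\ (\ref{eq:criterion}), and let $v$ be a vertex of $W$ at which $p^\top u^2$ is largest. If $p^\top v=0$, then $q=0$ and we take $\gamma^2=0$. Otherwise we take
\[
\gamma^2(u^3)=\frac{q^\top u^3}{p^\top v}\,v .
\]
Its values lie on the segment $[-v,v]\subseteq\Omega_2$, and it satisfies the required identity.

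Thus $\Opt$ is the union, over the vertices $v$ of $W$, of the sets
\begin{equation}\label{eq:pieces}
\Opt_v=\{\gamma^1\in\Cand:\ |q^\top u^3|\le p^\top v\ \text{ for all } u^3\in\Omega_3\}.
\end{equation}
By the affine Farkas lemma, each $\Opt_v$ is the projection of the solution set of a linear system, and so is a polytope. For rational data, $v$ and this system have polynomial size. If the system is solvable, it has a rational solution of polynomial size \cite[Chapter 10]{Schrijver}, and the formula above supplies $\gamma^2$.
\end{proof}

The criterion is explicit, but it remains hard to find a candidate that meets it.

\begin{theorem}\label{T:np}
For trilevel games satisfying Assumption \ref{A} in which $\Omega_2$ or $\Omega_3$ is centered, the existence problem is NP-complete. It is NP-hard even for distance costs with $u^d=0$, $\Omega_1=[-1,1]^2$, $\Omega_2=[-1,1]^m$ and $\Omega_3=[-1,1]$.
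\end{theorem}

\begin{proof}
By Theorem \ref{T:centered}, a solvable game has a rational optimal $\gamma^1$ of polynomial size. It can be verified in polynomial time by Proposition \ref{P:upper}. So the problem is in NP.

For hardness we use the NP-complete problem \textsc{Partition} \cite{GJ}: given positive rationals $a_1,\dots,a_m$ with sum $1$, decide whether $\sum_j\pm a_j=0$ for some choice of signs. On the stated cubes, take
\[
\ell_2(u)=u^1_1+u^1_2-2a^\top u^2,\qquad \ell_3(u)=\tfrac12(u^1_1-u^1_2)-u^3 .
\]
The candidates are the maps
\[
\gamma^1=\bigl((a+p)^\top u^2+tu^3,\ (a-p)^\top u^2-tu^3\bigr)\qquad\text{with}\qquad\|a\pm p\|_1+|t|\le1 .
\]
We have $\|a\pm p\|_1\ge1\pm\sum_jp_j$, with equality exactly when $a\pm p\ge0$. So the two constraints hold if and only if $t=0$, $\sum_jp_j=0$ and $|p_j|\le a_j$ for all $j$. Criterion (\ref{eq:criterion}) then reads $1\le\|p\|_1$, which means $p_j=\pm a_j$ for all $j$. The optimal strategies of the leader thus correspond to the solutions of the \textsc{Partition} instance.
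\end{proof}

Centering forces $\Opt$ to be piecewise linear, but within that class it does not restrict the topology.

\begin{example}
Let $\mathcal F$ be the family of faces of a nonempty simplicial complex on $\{1,\dots,k\}$, and let $\mathbf 1_F$ be the indicator vector of $F$. Let $Q\subset\R\times\R^k$ be the convex hull of the points $\pm(1,\mathbf 1_F)$, $F\in\mathcal F$, and $\pm(0,\mathbf 1_{\{j\}})$, $1\le j\le k$. It contains the origin in its interior. Take $u^d=0$, $\Omega_1=[-1,1]^2$, $\Omega_3=[-1,1]$, and
\begin{gather*}
\Omega_2=\{(s,t,v):\ |s|+\|v\|_\infty\le1,\ (t,v)\in Q\},\\
\ell_2(u)=u^1_1+u^1_2-2s,\qquad \ell_3(u)=\tfrac12(u^1_1-u^1_2)+t-2u^3 .
\end{gather*}
All three spaces are centered. A candidate has the form $(s+\chi,s-\chi)$ with $|s|+|\chi|\le1$. The points with $|s|=1$ force $\chi=x^\top v$, and the points $(1-\|v\|_\infty,0,v)$ with small $v$ force $x\in B_k$. Every such $x$ gives a candidate.

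Criterion (\ref{eq:criterion}) becomes $\max_Q(t+x^\top v)\ge2$. It holds if and only if $\sum_{j\in F}x_j\ge1$ for some $F\in\mathcal F$. For $x\in B_k$, this means that $x\in\conv\{\mathbf 1_{\{j\}}:j\in F\}$. Hence $\Opt$ is an affine copy of the standard geometric realization of the complex.
\end{example}

\section{Conclusion}

We have studied optimal affine strategies for games with polytopes as decision spaces, strictly convex quadratic costs and an interior desired equilibrium. With two levels, imposing the leader's constraints on the unconstrained family of strategies solves the problem. With three levels, the constraints of the middle level player can cut an arbitrary compact semialgebraic set out of that family, and existence is $\ER$-complete. A complete constrained version of the results of \cite{WTK} must therefore be able to solve general systems of polynomial inequalities. For centered decision spaces the change comes in two steps: existence is polynomial for two levels, NP-complete for three, and $\ER$-complete for four or more.

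Two questions remain open. Our $\ER$-hardness proof uses polytopes built for the purpose, and we do not know whether four levels suffice when all decision spaces are cubes. Also, Remark \ref{R:kink} shows that the trilevel games of Section 3 are easy for piecewise affine strategies. It would be useful to know the complexity of the existence problem for strategies with a bounded number of affine pieces.

\end{document}
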